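# CONCENTRATION OF MEASURE INEQUALITIES FOR QUANTUM CIRCUITS AND QUANTUM DYNAMICS

Claude

*Autonomous unpublished manuscript*

We prove Talagrand's convex distance inequality and the information inequality of Marton and Samson for the outcomes of single-site measurements after a quantum circuit acting on a product state. For depth $D$ and two-site gates, the constant is Talagrand's multiplied by $4^D$, whatever the number of sites. The method also covers nondegenerate ground states of commuting local Hamiltonians. It rests on a weighted inequality for products of local orthogonal projections. For continuous-time dynamics started from a product state, with $k$-body interactions of bounded strength per site, we prove a dimension-free bounded differences inequality at every fixed time. Dimension-free convex concentration fails in that setting: for time-dependent nearest-neighbor qubit chains, the largest variance of a convex 1-Lipschitz function has order $\log n/\log\log n$. All systems are finite dimensional.

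**1. Introduction.** Let $P$ be a probability measure on $\Omega=\Omega_1\times\cdots\times\Omega_n$. For $\alpha\in\mathbb R_+^n$, with Euclidean length $|\alpha|$, and for nonempty $A\subset\Omega$, put

$$d_\alpha(x,y)=\sum_{i=1}^n\alpha_i\mathbf 1_{x_i\ne y_i},\qquad d_T(x,A)=\sup_{|\alpha|=1}\ \inf_{y\in A}d_\alpha(x,y).$$

Talagrand [25] proved that every product measure satisfies

$$\int \exp\Big(\frac{d_T(x,A)^2}{4}\Big)\,dP(x)\le\frac1{P(A)}. \tag{1.1}$$

The strength of (1.1) is that the weights may depend on the point $x$. For instance, a convex 1-Lipschitz function on $[0,1]^n$ has fluctuations of order one, where fixed weights give only $\sqrt n$.

Marton [17] and Samson [24] carried this to dependent variables through the transport distance

$$d_2(Q,R)=\inf_\pi\ \sup_\alpha\iint d_{\alpha(y)}(x,y)\,d\pi(x,y).$$

Here $\pi$ runs over the couplings of $Q$ and $R$, and $\alpha$ over the maps $\Omega\to\mathbb R_+^n$ with $\int|\alpha|^2dR\le1$. Writing $\operatorname{Ent}(Q|P)$ for relative entropy, Samson's theorem reads

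$$\max\{d_2(Q,P),d_2(P,Q)\}\le\|\Gamma\|\sqrt{2\operatorname{Ent}(Q|P)}. \tag{1.2}$$

His matrix $\Gamma$ records how much the conditional law of the future reacts to a change in one coordinate. Its operator norm is bounded for uniformly ergodic Markov chains and many $\Phi$-mixing sequences. Other extensions of (1.1) likewise assume control of conditional laws, as under Dobrushin's condition [23], or a representation by local functions of independent variables [22].

This paper treats a basic source of dependent variables that comes with neither. Prepare $n$ quantum systems independently, apply $D$ layers of gates, each layer acting on disjoint pairs, and measure every system. Outcomes with disjoint pasts in the circuit are independent. For nearest-neighbor gates on a line they therefore form a finitely dependent sequence, and (1.2) applies. In other geometries, conditioning on outcomes can carry information over long distances, as in teleportation. Nor can the inputs in general be replaced by independent random variables feeding the same outputs [13]. The variance bound of [27], which uses only the dependency graph, is already of order $n^{3/2}$ for Hamming-Lipschitz functions on a planar grid.

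Our main result is that the law $P$ of the outcomes nevertheless satisfies

$$\int \exp\Big(\frac{d_T(x,A)^2}{4\|\Gamma\|^2}\Big)\,dP(x)\le\frac1{P(A)} \tag{1.3}$$

and, for all probability measures $Q$ and $R$,

$$d_2(Q,R)\le2\|\Gamma\|\sqrt{\operatorname{Ent}(Q|P)+\operatorname{Ent}(R|P)}. \tag{1.4}$$

Now $\Gamma$ is the zero-one matrix that tells which inputs reach which outputs, so that $\|\Gamma\|\le2^D$. The gates are arbitrary and may be noisy. At depth zero, (1.3) is (1.1) with its original constant. Theorem 1 does not contain Samson's theorem for general Markov chains, and for $R=P$ its numerical constant is $2$ in place of $\sqrt2$.

Concentration for shallow circuits has been studied extensively for the Hamming distance. Eldar and Harrow [12] proved an isoperimetric inequality, and an estimate of that kind enters the proof of the NLTS theorem [3]. De Palma, Marvian, Rouzé and Stilck França [8] bounded the variance of Lipschitz observables. Anshu and Metger [4] obtained Gaussian tails at the scale $2^D\sqrt n$ by polynomial approximation. Osborne and Winter [21] considered Hamming neighborhoods of subspaces. The transport inequalities of [9] and [10] involve quantum relative entropy, which is infinite between distinct pure states. To our knowledge, none of this work gives a convex distance inequality. To see the difference, fill an $N\times N$ matrix with the output bits of a circuit of bounded depth. Hamming concentration bounds the fluctuations of its operator norm by $O(N)$, and (1.3) bounds them by $O(1)$.

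The proof regards (1.1) as a limit on how far a product of local projections can move a vector in Hilbert space. In this it is related to the weighted heat kernel estimates of Davies [7] and to the Carne–Varopoulos bound [5]. The projections need not commute or preserve positivity. This also has a classical consequence: if the Gibbs sampler of a measure mixes in $r$ sweeps, then sets of probability at least $1/2$ satisfy a convex distance inequality with constant $4r$ (Corollary 4).

Section 3 turns to continuous time. Consider Hamiltonian or dissipative dynamics with $k$-body interactions of total strength at most $J$ at each site, started from a product state. No restriction is placed on the range of the interactions. We show that at time $t$ every $f$ with $|f(x)-f(y)|\le d_c(x,y)$ satisfies

$$P(|f-\mathrm E_Pf|\ge u)\le2\exp\Big(-\frac{u^2}{4K|c|^2}\Big),\qquad K=(1+4k)e^{8kJt}. \tag{1.5}$$

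A similar bound holds for extensive sums of noncommuting $k$-body observables. The closest results we know give Gaussian tails for product states [1] or short times [26], and at general times variance bounds [8] or exponential tails [15]. A different class of dense evolutions is treated in [4]. Finally, Theorem 3 shows that (1.3) has no dimension-free analogue for time-dependent Hamiltonians, even on a line and for arbitrarily short times.

**2. Information inequalities for products of local projections.** Throughout, Hilbert spaces are finite dimensional and the sets $\Omega_i$ are finite. No constant depends on their sizes. Inequalities between self-adjoint operators refer to their quadratic forms.

A *measurement* on a Hilbert space $\mathcal H$ is a family $(\Pi_x)_{x\in\Omega}$ of mutually orthogonal projections, possibly zero, with sum $I$. We identify a function $f$ on $\Omega$ with the operator $\sum_xf(x)\Pi_x$. A unit vector $\psi$ defines the law $P(x)=\|\Pi_x\psi\|^2$, so that $\mathrm E_Pf=\langle\psi,f\psi\rangle$. Let $E_\psi$ be the orthogonal projection onto $\psi$.

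An operator is *localized on* $S\subset\{1,\dots,n\}$ if it commutes with every function that does not depend on $(x_i)_{i\in S}$. Let $E_1,\dots,E_m$ be orthogonal projections localized on nonempty sets $S_1,\dots,S_m$. Define the $m\times n$ matrix $\Gamma$ by $\Gamma_{ji}=\mathbf 1_{i\in S_j}$. Its Euclidean operator norm satisfies

$$\|\Gamma\|^2\le\max_j|S_j|\cdot\max_i\#\{j:i\in S_j\}. \tag{2.1}$$

Our main hypothesis is

$$E_m\cdots E_1=E_\psi. \tag{2.2}$$

We describe three classes of examples.

*Classical measures.* Take $\mathcal H=L^2(P)$ and $\psi=1$, with functions acting by multiplication. Conditional expectation given the coordinates outside $S$ is a projection localized on $S$. For a product measure, (2.2) therefore holds with $\Gamma=\mathrm{Id}$. For an $r$-dependent sequence, use the sets $\{i,\dots,\min(i+r,n)\}$ in the order $i=n,\dots,1$. The projection with index $i$ maps functions of $x_1,\dots,x_i$ to functions of $x_1,\dots,x_{i-1}$. Hence (2.2) holds with $\|\Gamma\|\le r+1$.

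*Quantum circuits.* Let $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_n$. The factors are called sites, and each is measured separately: $\Pi_x=\Pi^{(1)}_{x_1}\otimes\cdots\otimes\Pi^{(n)}_{x_n}$. An operator acting only on the sites in $S$ is then localized on $S$. Let

$$\psi=U(\phi_1\otimes\cdots\otimes\phi_n),$$

where $U$ is a product of $D$ layers of unitaries on disjoint pairs of sites. As in [12] and [4], let $E_j$ be the conjugate by $U$ of the projection of site $j$ onto $\phi_j$. Then (2.2) holds, and $E_j$ acts on the set $S_j$ of outputs reached from input $j$.

Each input reaches at most $2^D$ outputs, and each output is reached by at most $2^D$ inputs. By (2.1), $\|\Gamma\|\le2^D$. For nearest-neighbor gates on $\mathbb Z^\nu$, likewise $\|\Gamma\|\le(2D+1)^\nu$. Mixed product inputs, arbitrary two-site channels and nonprojective single-site measurements reduce to this case. One takes their standard dilations and stores each auxiliary system at a site where it is used, which leaves $\Gamma$ unchanged.

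*Commuting Hamiltonians.* On the same tensor product, let $h_1,\dots,h_m$ be commuting self-adjoint operators, with $h_j$ acting on $S_j$. Suppose that the lowest eigenvalue of $\sum_jh_j$ is simple, with eigenvector $\psi$. Then $\psi$ is an eigenvector of each $h_j$. Let $E_j$ project onto the corresponding eigenspace of $h_j$. The product of the $E_j$ projects onto a space of ground states containing $\psi$, which gives (2.2).

To state the theorem, define for $f:\Omega\to\mathbb R$ and $K>0$

$$f^\alpha(x)=\min_y\{f(y)+d_\alpha(x,y)\},\qquad \mathcal I_Kf=\sup_{\alpha\in\mathbb R_+^n}\big(f^\alpha-K|\alpha|^2\big). \tag{2.3}$$

THEOREM 1. *Let $E_1,\dots,E_m$ be orthogonal projections localized on $S_1,\dots,S_m$. Put $M=E_m\cdots E_1$ and $K=\|\Gamma\|^2$. For every $f:\Omega\to\mathbb R$,*

$$M^*e^{\mathcal I_Kf}M\le e^f. \tag{2.4}$$

*If (2.2) holds, then*

$$\int e^{\mathcal I_Kf}\,dP\int e^{-f}\,dP\le1, \tag{2.5}$$

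*and for all probability measures $Q,R$ on $\Omega$,*

$$d_2(Q,R)^2\le4K\big(\operatorname{Ent}(Q|P)+\operatorname{Ent}(R|P)\big). \tag{2.6}$$

Inequality (2.5) is a form of Maurey's property $(\tau)$ [18]. For product measures, two-measure inequalities such as (2.6) appear in Dembo [11], and the duality between the two forms is developed in [14]. We draw the consequences first. For the rest of this section, $K=\|\Gamma\|^2$.

COROLLARY 1. *In the setting of Theorem 1, for every nonempty $A\subset\Omega$,*

$$\mathbf 1_AM^*e^{d_T(\cdot,A)^2/4K}M\mathbf 1_A\le\mathbf 1_A. \tag{2.7}$$

*If (2.2) holds, then (1.3) holds whenever $P(A)>0$.*

PROOF. For $f=N\mathbf 1_{A^c}$ we have $f^\alpha=\min\{N,d_\alpha(\cdot,A)\}$. As $N\to\infty$, the function $\mathcal I_Kf$ increases to

$$\sup_{s\ge0}\big(s\,d_T(\cdot,A)-Ks^2\big)=d_T(\cdot,A)^2/4K.$$

Multiply (2.4) on both sides by $\mathbf 1_A$ and pass to the limit. Under (2.2), $M\mathbf 1_A\psi=P(A)\psi$, so evaluating (2.7) at $\psi$ gives (1.3). □

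For example, let $A,B\subset\{0,1\}^n$ consist of strings with exactly $w\ge1$ ones, and suppose that they are at Hamming distance $h$. Weights proportional to $x$ give $d_T(x,A)\ge h/(2\sqrt w)$ on $B$. For a circuit of depth $D$, therefore,

$$P(A)P(B)\le\exp\big(-h^2/(16\cdot4^Dw)\big).$$

Thus depth lower bounds follow as soon as $h\gg\sqrt w$, where the Hamming bounds require $h\gg\sqrt n$.

The next two corollaries follow from Theorem 1 in the same way as their counterparts in [24].

COROLLARY 2. *Assume (2.2). Let $F:\Omega\to\mathbb R$ and $a:\Omega\to\mathbb R_+^n$ satisfy $F(x)-F(y)\le d_{a(x)}(x,y)$ for all $x,y$. For every $\lambda\ge0$,*

$$\int e^{\lambda(F-\mathrm E_PF)-K\lambda^2|a|^2}dP\le1,\qquad \int e^{-\lambda(F-\mathrm E_PF)}dP\le e^{K\lambda^2\mathrm E_P|a|^2}. \tag{2.8}$$

*Moreover, the following logarithmic Sobolev inequality holds:*

$$\int Fe^FdP-\int e^FdP\,\log\int e^FdP\le4K\int|a|^2e^FdP. \tag{2.9}$$

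*In particular, if $\Omega\subset[0,1]^n$ and $F$ is convex and 1-Lipschitz on $\mathbb R^n$, then for $u\ge0$,*

$$P(|F-\mathrm E_PF|\ge u)\le2e^{-u^2/4K},\qquad \operatorname{Var}_PF\le2K. \tag{2.10}$$

PROOF. Taking $\alpha=\lambda a(x)$ in (2.3) shows that $\mathcal I_K(\lambda F)\ge\lambda F-K\lambda^2|a|^2$. Insert this in (2.5). Jensen's inequality, applied to either factor, gives the two bounds in (2.8).

Let $R$ have density $e^F/\int e^FdP$ with respect to $P$. By Jensen's inequality and the definition of $d_2$,

$$\operatorname{Ent}(R|P)\le\int F\,dR-\int F\,dP\le d_2(P,R)\Big(\int|a|^2dR\Big)^{1/2}.$$

Together with (2.6), this is (2.9).

For convex $F$, take for $a_i(x)$ the absolute values of the coordinates of a subgradient at $x$. Then $|a|\le1$. The tail bound follows from (2.8) and Markov's inequality, and the variance bound follows by letting $\lambda\to0$. □

COROLLARY 3. *Assume (2.2). Let $\mathcal F$ be a finite class of functions with values in $[0,1]$, and let $Z(x)=\max_{g\in\mathcal F}\sum_ig(x_i)$. For $u>0$,*

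$$P(Z\ge\mathrm E_PZ+u)\le\exp\Big(-\frac{u^2}{4K(\mathrm E_PZ+u)}\Big),\qquad P(Z\le\mathrm E_PZ-u)\le\exp\Big(-\frac{u^2}{4K\,\mathrm E_PZ}\Big).$$

PROOF. Use (2.8) with $a_i(x)=g_x(x_i)$, where $g_x$ attains the maximum at $x$. Then $|a|^2\le Z$. Apply Markov's inequality with $\lambda=u/(2K(\mathrm E_PZ+u))$ for the upper tail and $\lambda=u/(2K\,\mathrm E_PZ)$ for the lower tail. □

Since (2.7) does not require (2.2), it also applies when repeated products of projections only approach $E_\psi$.

COROLLARY 4. (i) *Let $P$ be any probability measure on $\Omega$. Suppose that after $r$ sweeps in a fixed order, the single-site Gibbs sampler is within $1/4$ of $P$ in total variation, from every starting point in the support. If $P(A)\ge1/2$, then*

$$\int e^{d_T(x,A)^2/4r}\,dP(x)\le8.$$

(ii) *In the setting of Theorem 1, suppose that $E_j\psi=\psi$ for all $j$ and that $\|M-E_\psi\|\le\beta<1$. For $u\ge0$ and every integer $r\ge1$,*

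$$\sqrt{P(A)\,P(d_T(\cdot,A)\ge u)}\le\beta^r+e^{-u^2/8rK}.$$

PROOF. Repeating a list of projections $r$ times multiplies $\|\Gamma\|^2$ by $r$.

In (i), one sweep is a product $M$ of single-site conditional expectations on $L^2(P)$, with $\|\Gamma\|=1$. Evaluating (2.7) for $M^r$ at the constant function gives

$$\int e^{d_T(\cdot,A)^2/4r}(M^r\mathbf 1_A)^2\,dP\le P(A).$$

By assumption, $M^r\mathbf 1_A\ge P(A)/2$, and the claim follows.

In (ii), let $B=\{d_T(\cdot,A)\ge u\}$. The left-hand side equals $\|\mathbf 1_BE_\psi\mathbf 1_A\|$. We have $M^r-E_\psi=(M-E_\psi)^r$, while (2.7) gives $\|\mathbf 1_BM^r\mathbf 1_A\|\le e^{-u^2/8rK}$. □

Taking $r$ of order $u$ in (ii) gives exponential decay in the convex distance. By the detectability lemma [2], this applies, with $\beta$ independent of $n$, to the nondegenerate ground state of a uniformly gapped frustration-free local Hamiltonian $\sum_j(I-E_j)$ of bounded degree.

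We now prove Theorem 1. We pass the weight $e^f$ through the projections one at a time, lowering it slightly at each step. The first lemma says how much lowering is enough.

LEMMA 1. *Let $E$ be an orthogonal projection, $W$ a positive definite operator, and $G$ a self-adjoint operator commuting with $E$. Then*

$$E\,(2G-GW^{-1}G)\,E\le W.$$

PROOF. Put $B=W^{1/2}-W^{-1/2}GE$. Since $GE=EG=EGE$,

$$0\le B^*B=W-2EGE+EGW^{-1}GE.\qquad\square$$

The second lemma is the numerical inequality behind (1.1), with Maurey's proof [18].

LEMMA 2. *For $u\ge0$, let $\xi(u)=\min_{0\le\theta\le1}\{(1-\theta)u+\theta^2/4\}$. Then $\xi(u)\ge u-u^2$ and $e^{\xi(u)}\le2-e^{-u}$.*

PROOF. We have $\xi(u)=u-u^2$ for $u\le1/2$ and $\xi(u)=1/4$ for $u\ge1/2$. This gives the first claim. For $u\le1/2$,

$$e^{u-u^2}+e^{-u}=2e^{-u^2/2}\cosh(u-u^2/2)\le2e^{-u^2/2}\cosh u\le2.$$

The case $u\ge1/2$ follows by monotonicity. □

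PROOF OF THEOREM 1. For $S\subset\{1,\dots,n\}$, let $m_Sf(x)$ be the minimum of $f(y)$ over all $y$ that agree with $x$ outside $S$. Define

$$\mathcal T_Sf=m_Sf+\xi(f-m_Sf)=\min_{0\le\theta\le1}\big\{(1-\theta)f+\theta\,m_Sf+\theta^2/4\big\}.$$

Let $E$ be an orthogonal projection localized on $S$. It commutes with $G=e^{m_Sf}$. With $W=e^f$, Lemma 2 gives the pointwise bound $e^{\mathcal T_Sf}\le2G-G^2/W$. Lemma 1 then yields

$$E\,e^{\mathcal T_Sf}E\le e^f. \tag{2.11}$$

Put $f_0=f$ and $f_j=\mathcal T_{S_j}f_{j-1}$. Iterating (2.11), we obtain

$$M^*e^{f_m}M\le e^f. \tag{2.12}$$

It remains to bound $f_m$ from below. The second formula for $\mathcal T_S$ shows that it preserves order and commutes with the addition of constants. Fix $\alpha$, and write $\alpha(S)=\sum_{i\in S}\alpha_i$. The function $f^\alpha$ is at most $f$ and is 1-Lipschitz for $d_\alpha$. Hence $0\le f^\alpha-m_Sf^\alpha\le\alpha(S)$, and Lemma 2 gives

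$$\mathcal T_Sf^\alpha\ge f^\alpha-\alpha(S)^2.$$

By induction,

$$f_m\ge f^\alpha-\sum_{j=1}^m\alpha(S_j)^2=f^\alpha-|\Gamma\alpha|^2\ge f^\alpha-K|\alpha|^2.$$

The function $f_m$ does not depend on $\alpha$. We may therefore take the supremum separately at each point, which gives $f_m\ge\mathcal I_Kf$. With (2.12), this proves (2.4).

Now assume (2.2), and evaluate (2.4) at $v=e^{-f}\psi$. Since $Mv=(\int e^{-f}dP)\psi$,

$$\Big(\int e^{-f}dP\Big)^2\int e^{\mathcal I_Kf}dP\le\int e^{-f}dP,$$

which is (2.5).

To prove (2.6), optimize over the scale of $\alpha$ in the definition of $d_2$:

$$\frac{d_2(Q,R)^2}{4K}=\inf_\pi\ \sup_{\alpha:\Omega\to\mathbb R_+^n}\iint\big(d_{\alpha(y)}(x,y)-K|\alpha(y)|^2\big)\,d\pi(x,y).$$

The integral is linear in $\pi$ and concave in $\alpha$, and the couplings form a compact convex set. By the minimax theorem, the infimum and supremum may be exchanged.

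For fixed $\alpha$, linear programming duality expresses the infimum as $\int g\,dR-\int f\,dQ$, for some functions satisfying

$$g(y)-f(x)\le d_{\alpha(y)}(x,y)-K|\alpha(y)|^2\qquad\text{for all }x,y.$$

This constraint implies $g\le\mathcal I_Kf$. The variational formula for entropy gives

$$\int g\,dR-\int f\,dQ\le\operatorname{Ent}(R|P)+\operatorname{Ent}(Q|P)+\log\Big(\int e^gdP\int e^{-f}dP\Big).$$

The last term is nonpositive by (2.5). □

**3. Deviation inequalities in continuous time.** Let $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_n$, with each site measured separately. The initial vector $\psi$ satisfies (2.2), with $E_j$ acting on the sites in $S_j$. The main example is a product state, for which $\Gamma=\mathrm{Id}$. Mixed product states are included by purification.

An observable $W$ evolves by $W'(s)=\mathcal L(s)W(s)$, $W(0)=W$. Here $\mathcal L=\sum_Z\mathcal L_Z$, the sum runs over nonempty sets of at most $k$ sites, and

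$$\mathcal L_Z(B)=i[h_Z,B]+\sum_a\Big(L_{Z,a}^*BL_{Z,a}-\tfrac12L_{Z,a}^*L_{Z,a}B-\tfrac12BL_{Z,a}^*L_{Z,a}\Big). \tag{3.1}$$

The operators $h_Z=h_Z^*$ and $L_{Z,a}$ act on $Z$ and are piecewise continuous in $s$. The norm of $\mathcal L_Z$ is at most $J_Z=2\|h_Z\|+2\sum_a\|L_{Z,a}\|^2$. We assume that at all times

$$\sum_{Z\ni i}J_Z\le J\qquad\text{for every site }i. \tag{3.2}$$

The state at time $t$ is $\rho_t(W)=\langle\psi,W(t)\psi\rangle$, and $P$ now denotes the law $P(x)=\rho_t(\Pi_x)$. The parameter $s$ runs backward in physical time, which does not affect (3.2). We shall use the standard fact that generators of the form (3.1), and their sums, have positive unital propagators.

THEOREM 2. *Under these assumptions, put $K=(\|\Gamma\|^2+4k)e^{8kJt}$.*

(i) *If $|f(x)-f(y)|\le d_c(x,y)$ for all $x,y$, then*

$$\int e^fdP\int e^{-f}dP\le e^{K|c|^2}. \tag{3.3}$$

*Consequently, $P(|f-\mathrm E_Pf|\ge u)\le2\exp(-u^2/(4K|c|^2))$ for $u\ge0$.*

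(ii) *Let $F=\sum_ZF_Z$, where $1\le|Z|\le k$, each $F_Z$ is self-adjoint and acts on $Z$, and $\sum_{Z\ni i}\|F_Z\|\le1$ for every $i$. In the state $\rho_t$, a measurement of $F$ differs from $\rho_t(F)$ by $u$ or more with probability at most $2\exp(-u^2/(64k^2Kn))$.*

Exponential growth in $t$ cannot be avoided, because successive rounds of two-site gates can double the number of copies of a fair bit.

The weights in (i) are fixed, and the next theorem shows that this restriction is needed. Consider $n$ qubits on a line in a pure product state. Let them evolve under $H(s)=\sum_ih_i(s)$, where $h_i(s)$ acts on $\{i,i+1\}$, is piecewise continuous, and has norm at most one. At time $t$, measure in the standard basis, obtaining a law $P$ on $\{0,1\}^n$. Let $v_n(t)$ be the supremum of $\operatorname{Var}_PF$ over all such systems and all convex 1-Lipschitz functions $F$ on $\mathbb R^n$.

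THEOREM 3. *For every $t>0$ there are $c_t,C_t>0$ such that, for all sufficiently large $n$,*

$$c_t\frac{\log n}{\log\log n}\le v_n(t)\le C_t\frac{\log n}{\log\log n}.$$

For Theorem 2 we need a measure of how much a positive operator depends on each site. For positive definite $W,W'$, let $\delta(W,W')$ be the least $r\ge0$ with $e^{-r}W\le W'\le e^rW$. This is Thompson's metric. It is invariant under unitary conjugation and is not increased by positive unital maps. Put

$$\ell_i(W)=\max_u\delta(W,uWu^*),$$

where $u$ runs over the unitaries acting on site $i$. This is a multiplicative version of the quantum Lipschitz constant of [9]. Write $\ell=(\ell_1,\dots,\ell_n)$ and $\ell(Z)=\sum_{i\in Z}\ell_i$. By the triangle inequality,

$$|\ell_i(W)-\ell_i(W')|\le2\delta(W,W'). \tag{3.4}$$

LEMMA 3. *Let $W$ be positive definite, and put $r=\sum_{i\in Z}\ell_i(W)$. Every orthogonal projection $E$ acting on $Z$ satisfies*

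$$EWE\le e^{r^2}W. \tag{3.5}$$

*If $r\le1/2$, then also*

$$\pm\mathcal L_Z(W)\le2J_Zr\,W, \tag{3.6}$$

$$\mathcal L_Z(W^{-1})+W^{-1}\mathcal L_Z(W)W^{-1}\le8J_Zr^2\,W^{-1}. \tag{3.7}$$

PROOF. Let $G$ be the average of $uWu^*$, where $u$ is a product of independent Haar unitaries on the sites of $Z$. Then $G$ commutes with every operator acting on $Z$. Each such $u$ satisfies $\delta(W,uWu^*)\le r$, so $\delta(W,G)\le r$. Thus

$$W=G^{1/2}VG^{1/2},\qquad e^{-r}\le V\le e^r.$$

Apply Lemma 1 with $G/\cosh r$ in place of $G$. Since $2\cosh r-V^{-1}\ge V$, we get $EWE\le(\cosh r)^2W$, which implies (3.5).

Next, $\mathcal L_Z(I)=0$ and $\mathcal L_Z(G^aBG^a)=G^a\mathcal L_Z(B)G^a$ for real $a$. As $\|V-\cosh r\|\le\sinh r$, we have $\|\mathcal L_Z(V)\|\le J_Z\sinh r$. Therefore

$$\pm\mathcal L_Z(W)\le J_Z(\sinh r)\,G\le J_Ze^r(\sinh r)\,W.$$

For $r\le1/2$ we have $e^r\sinh r\le2r$, which gives (3.6).

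The left-hand side of (3.7) equals $G^{-1/2}BG^{-1/2}$, where

$$B=\mathcal L_Z(V+V^{-1}-2)+\big(V^{-1}\mathcal L_Z(V)V^{-1}-\mathcal L_Z(V)\big).$$

Hence $\|B\|\le J_Z\,b(r)$, with $b(r)=2(\cosh r-1)+(e^{2r}-1)\sinh r$. Also $G^{-1}\le e^rW^{-1}$. The function $e^rb(r)/r^2$ is increasing and is less than $8$ at $r=1/2$. This proves (3.7). □

PROPOSITION 1. *Put $\kappa=e^{-4kJt}/(4k)$. If $W$ is positive definite and $\max_i\ell_i(W)\le\kappa$, then*

$$\rho_t(W)\,\rho_t(W^{-1})\le\exp\Big((\|\Gamma\|^2+1)e^{8kJt}\sum_i\ell_i(W)^2\Big).$$

PROOF. Write $\ell^s=\ell(W(s))$. By (3.4), this is a Lipschitz function of $s$. We first bound its growth, by a nonlinear version of the argument of Lieb and Robinson [16].

Suppose that $\max_i\ell_i^s\le1/(2k)$, so that (3.6) and (3.7) apply to every term of $\mathcal L$. Fix $i$ and split $\mathcal L=\mathcal L_1+\mathcal L_2$, where $\mathcal L_2$ collects the terms with $i\in Z$. At a continuity point of the generator,

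$$W(s+\varepsilon)=e^{\varepsilon\mathcal L_1}\big(W(s)+\varepsilon\mathcal L_2W(s)\big)+o(\varepsilon).$$

The positive unital map $e^{\varepsilon\mathcal L_1}$ commutes with conjugation by unitaries at site $i$, so it does not increase $\ell_i$. From (3.4) and (3.6), almost everywhere,

$$\frac{d}{ds}\ell_i^s\le4\sum_{Z\ni i}J_Z\,\ell^s(Z)=4(A\ell^s)_i,\qquad A_{il}=\sum_{Z\ni i,l}J_Z.$$

The matrix $A$ is symmetric, has nonnegative entries, and has row sums at most $kJ$. Gronwall's lemma gives

$$\max_i\ell_i^s\le e^{4kJs}\max_i\ell_i^0,\qquad|\ell^s|\le e^{4kJs}|\ell^0|. \tag{3.8}$$

The first bound is at most $1/(4k)$. By continuity, the supposition and (3.8) hold throughout $[0,t]$.

We next compare $Y(s)=W(s)^{-1}$ with the evolution $\widetilde Y(s)$ of $W^{-1}$. Since $Y'=-Y\mathcal L(W(s))Y$, inequality (3.7) gives

$$\mathcal LY-Y'\le8\langle\ell^s,A\ell^s\rangle Y\le\eta'(s)Y,\qquad\eta(s)=(e^{8kJs}-1)|\ell^0|^2.$$

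Thus $N=e^\eta Y-\widetilde Y$ satisfies $N'-\mathcal LN\ge0$ and $N(0)=0$. Duhamel's formula and positivity of the propagators imply $N(t)\ge0$. Hence

$$\rho_t(W^{-1})\le e^{\eta(t)}\langle\psi,W(t)^{-1}\psi\rangle.$$

Finally, apply (3.5) to $W(t)$ and to each $E_j$ in turn. By (2.2),

$$E_\psi W(t)E_\psi\le e^{|\Gamma\ell^t|^2}W(t).$$

Evaluating at $W(t)^{-1}\psi$ gives

$$\rho_t(W)\,\langle\psi,W(t)^{-1}\psi\rangle\le e^{|\Gamma\ell^t|^2}.$$

Combine this with the bound on $\rho_t(W^{-1})$ and with (3.8). □

PROOF OF THEOREM 2. (i) Let $S=\{i:c_i>\kappa\}$ and $g=m_Sf$. Then

$$0\le f-g\le\sum_{i\in S}c_i\le\kappa^{-1}\sum_{i\in S}c_i^2.$$

For $i\in S$ we have $\ell_i(e^g)=0$. For $i\notin S$, put $G=\exp(m_{\{i\}}g)$. This operator commutes with all unitaries at site $i$, and $G\le e^g\le e^{c_i}G$. Hence $\ell_i(e^g)\le c_i\le\kappa$. Proposition 1 yields

$$\log\Big(\int e^fdP\int e^{-f}dP\Big)\le\kappa^{-1}\sum_{i\in S}c_i^2+(\|\Gamma\|^2+1)e^{8kJt}\sum_{i\notin S}c_i^2\le K|c|^2.$$

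Apply this to $\lambda f$. The tail bound follows from Jensen's and Markov's inequalities.

(ii) Let $u$ be a unitary at one site. After $q$ commutators with $F$, each resulting term acts on at most $(q+1)k$ sites. The next commutator multiplies the sum of the norms of the terms by at most $2(q+1)k$. The $q$-fold commutator therefore has norm at most $(2k)^qq!$. For $0\le k\lambda\le1/2$, summing the exponential series gives

$$\|e^{-\lambda F/2}ue^{\lambda F/2}\|\le(1-k\lambda)^{-1}.$$

The same holds for $u^*$, so $\ell_i(e^{\lambda F})\le-2\log(1-k\lambda)\le4k\lambda$. For $\lambda\le\kappa/(4k)$, Proposition 1 gives

$$\rho_t(e^{\lambda F})\rho_t(e^{-\lambda F})\le\exp(16k^2Kn\lambda^2).$$

For larger $\lambda$, use $\|F\|\le n$. The product is then at most $e^{2\lambda n}\le\exp(8kn\lambda^2/\kappa)$, so the same bound holds. Conclude as in (i). □

PROOF OF THEOREM 3. *Lower bound.* We construct an evolution that flips a long block of qubits with small probability and otherwise leaves it unchanged. The tool is an exact pulse identity of the kind used in [6].

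Let $A,B$ be anticommuting self-adjoint unitaries. Then $C=iAB$ is a self-adjoint unitary that anticommutes with $B$. For $0\le b<\pi/2$,

$$e^{ibA/2}e^{ibB}e^{-ibA/2}=\cos b\,(1+i\sin b\,B)+i\sin^2b\;C.$$

Multiply on both sides by $e^{-i\varphi B/2}$, where $\varphi=\arctan(\sin b)\le b$. The first term becomes the scalar $\sqrt{1-\sin^4b}$, and the second is unchanged. Thus

$$e^{-i\varphi B/2}e^{ibA/2}e^{ibB}e^{-ibA/2}e^{-i\varphi B/2}=e^{i\theta C},\qquad\theta=\arcsin(\sin^2b). \tag{3.9}$$

Negative angles are obtained by taking inverses.

Fix $0<\tau\le1$. Let $C$ be a tensor product of nonidentity Pauli matrices on $2^q+1$ consecutive sites. We claim that every $e^{i\theta C}$ with $|\theta|\le\arcsin((\sin\tau)^{2^q})$ can be generated in time at most $5^q\tau$, using nearest-neighbor terms of norm at most one on those sites.

For $q=0$, use the Hamiltonian $\pm C$. For the induction step, write the middle Pauli matrix as $i\sigma\sigma'$, with $\sigma,\sigma'$ anticommuting Pauli matrices. This factors $C$ as $iAB$, where $A$ and $B$ are anticommuting strings on $2^{q-1}+1$ sites, overlapping at the middle site. Identity (3.9) uses five rotations, each covered by the induction hypothesis. This proves the claim.

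Take $\tau=5^{-q}\min(t,1)$, $L=2^q+1$ and $N=\lfloor n/L\rfloor$. Since $\log(1/\sin\tau)=O_t(q)$, we can choose $q$ so that

$$N^{-1/2}\le(\sin\tau)^{2^q}\qquad\text{and}\qquad L\ge c_t\log n/\log\log n.$$

Start all qubits in the state $0$. On each of $N$ disjoint blocks of length $L$, apply $e^{i\theta C}$, where $C$ flips every qubit of the block and $\sin^2\theta=1/N$. The blocks are independent. Each shows all ones with probability $1/N$, and all zeros otherwise.

The convex 1-Lipschitz function $F(x)=|x|$ vanishes with probability $(1-1/N)^N\in[1/4,1/2]$, and is otherwise at least $\sqrt L$. Hence $\operatorname{Var}_PF\ge L/8$.

*Upper bound.* We combine Theorem 1 with the block approximation of Osborne [20]. Cut the chain into consecutive blocks of $2r$ sites, the last possibly shorter. Around each cut bond $\{p,p+1\}$, consider the window $\{p-r+1,\dots,p+r\}\cap\{1,\dots,n\}$. These windows are disjoint.

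Let $U(s)$ be the propagator of $H$. Let $U_0(s)$ be the propagator with the cut terms removed, which is a tensor product over the blocks. Then $U_0^*U$ is generated by the sum, over the cuts, of $\widetilde h_p=U_0^*h_pU_0$.

Fix a cut $p$ and a unitary $B$ acting outside its window. Let $C_i(s)$ be the supremum of $\|[U_0(s)^*AU_0(s),B]\|$ over operators $A$ on $\{i,i+1\}$ with $\|A\|\le1$. The Lieb–Robinson integral inequality ([16]; see [19] for time-dependent interactions) states that

$$C_i(s)\le C_i(0)+2\sum_{|l-i|\le1}\int_0^sC_l(s')\,ds'.$$

Here $C_i(0)\le2$, and $C_i(0)=0$ for $|i-p|<r$. By iteration, for $s\le t$,

$$C_p(s)\le\varepsilon:=2\sum_{q\ge r}\frac{(6t)^q}{q!}.$$

Averaging $B\widetilde h_pB^*$ over Haar-distributed $B$ shows that $\widetilde h_p$ is within $\varepsilon$ of a self-adjoint operator on its window. By Duhamel's formula, there is a tensor product $V$ of unitaries on the windows such that

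$$\|U(t)-U_0(t)V\|\le nt\varepsilon.$$

Let $P_1$ be the law of the outcomes for $U_0(t)V\psi$. Then $\|P-P_1\|_{\mathrm{TV}}\le nt\varepsilon$.

The vector $V\psi$ is a product over the windows and at most two end pieces. Take the projections onto these factors and conjugate them by $U_0(t)$. They satisfy (2.2). Each acts on at most two blocks, and each block is involved at most twice. By (2.1), $\|\Gamma\|^2\le8r$, and (2.10) gives $\operatorname{Var}_{P_1}F\le16r$.

The oscillation of $F$ on the cube is at most $\sqrt n$. Therefore

$$\operatorname{Var}_PF\le\int(F-\mathrm E_{P_1}F)^2dP\le16r+n^2t\varepsilon.$$

For $r=\lceil C\log n/\log\log n\rceil$ with $C$ large enough, the last term is at most one for all large $n$. □
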